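\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Example}{Example}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Limits for Multiple Comparison Tests of Interaction\\ in Two-way ANOVA under Heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mondal and Kumar (2026) proposed a likelihood ratio test (LRT) and a multiple comparison test $Q$ for interaction in a normal $a\times b$ layout with unknown cell variances. We determine how far $Q$ can be improved by another finite family of contrasts fixed in advance. The criterion is Pitman efficiency relative to the LRT as the level tends to zero. It is minimized over all interactions and over all patterns in which the variances of the cell means differ by a factor of at most $K$. For $a\ge3$, the efficiency of $Q$ is of exact order $1/\{b(a+K)\}$. With $K$ unrestricted, a family has efficiency $1/\{(a-1)(b-1)\}$ if it contains the contrast of every cycle of the table, and zero otherwise. The main result covers the range in between. For $a\ge3$, $2\le b\le a$ and $F\ge1$, the smallest family that is $F$ times as efficient as $Q$ for some $K$ has $M$ contrasts, where $\log M$ is within absolute constant factors of
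\[
\log a+\min(F^{1/4},b)\,\log\min(F,a).
\]
Thus, in large square layouts, polynomially many contrasts can improve $Q$ by a factor of order $(\log a/\log\log a)^4$ and no more. An explicit family attains the bound. The lower bound also restricts power at a fixed level and with fixed sample sizes.
\end{abstract}

\section{Introduction}

When two factors interact in an agricultural or clinical experiment, the investigator usually wants to know which comparisons are responsible. A multiple comparison test (MCT) answers this by studentizing each contrast in a prespecified list and rejecting when the largest is too large. The precision of the cell means, however, may vary widely. In the student grade data analysed by Mondal and Kumar (2026), their estimated variances differ by a factor of about 17. A list drawn up before the variances are seen has to serve whichever cells turn out to be precise. We ask how long such a list must be.

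Scheff\'e (1953) gave simultaneous inference for all contrasts. Gabriel, Putter and Wax (1973) and Bradu and Gabriel (1974) studied smaller classes of interaction contrasts under equal variances. Hasler and Hothorn (2008) adapted multiple contrast tests to unequal variances. Konietschke \emph{et al.} (2013) compared the power of multiple contrast tests with that of ANOVA. For the heteroscedastic two-way model, Xu \emph{et al.} (2013) developed a global parametric bootstrap test. Mondal and Kumar (2026) derived the LRT and an MCT, denoted by $Q$, and reported similar power for the two in simulations. Halkiewicz (2026) used contrasts along cycles of a two-way design to construct exact sign-flip tests for one regression coefficient.

With equal variances, choosing contrasts amounts to approximating a Euclidean ball by a polytope, a problem studied by B\'ar\'any and F\"uredi (1988) and Carl and Pajor (1988). With unknown unequal variances, a single set of facet directions must serve a whole class of ellipsoids. We are not aware of an earlier bound on the number of contrasts this requires.

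Let $a,b\ge2$ and $n_{ij}\ge2$, and consider the model
\begin{equation}\label{model}
Y_{ijk}=\mu_{ij}+\epsilon_{ijk};\qquad k=1,\ldots,n_{ij};\ i=1,\ldots,a;\ j=1,\ldots,b,
\end{equation}
with independent $N(0,\sigma_{ij}^2)$ errors. The hypothesis of no interaction is
\[
H_{0AB}:\ \mu_{ij}=\alpha_i+\zeta_j\ \text{ for some }\alpha_1,\ldots,\alpha_a,\zeta_1,\ldots,\zeta_b.
\]
It has $d=(a-1)(b-1)$ degrees of freedom. Put $v_{ij}=\sigma_{ij}^2/n_{ij}$, and call $\max v_{ij}/\min v_{ij}$ the \emph{variance ratio}. We compare finite families of prespecified contrasts by their worst-case efficiency relative to the LRT, at small levels, when this ratio is at most $K$.

For $a\ge3$, the test $Q$ keeps its equal-variance efficiency, of order $1/d$, as long as $K$ is of order $a$. Beyond this point its efficiency falls in proportion to $1/K$. We show that, for $b\le a$, the loss can be postponed by a factor $F$, and we find the cost of doing so. The logarithm of the number of contrasts needed is of exact order $\log a+\min(F^{1/4},b)\log\min(F,a)$. For example, in a large square layout with $K=a^{1+\eta}$ and fixed $0<\eta\le4$, restoring efficiency of order $1/d$ takes $\exp\{\Theta(a^{\eta/4}\log a)\}$ contrasts. The lower bound applies to contrasts with arbitrary real coefficients. The matching construction uses short cycles and a sequence of ``tent'' contrasts, whose first members are the contrasts of $Q$.

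Section \ref{s2} defines the efficiency, relates it to power and evaluates it for $Q$. Unrestricted variances are treated in Section \ref{s3}. Section \ref{s4} contains the construction, the lower bound and the main theorem. A small layout is worked out in Section \ref{s5}, and Section \ref{s6} concludes. The proofs are in the Appendix.

\section{Testing for Interaction Effects}\label{s2}

\subsection{Multiple comparison tests}

For $a\times b$ tables, write $\ip{c}{\mu}=\sum c_{ij}\mu_{ij}$, $\|c\|^2=\ip cc$, $\|c\|_1=\sum|c_{ij}|$ and $\|c\|_v^2=\sum v_{ij}c_{ij}^2$. Let $E_{ij}$ be the table with a single 1 in cell $(i,j)$. The interaction contrasts form the $d$-dimensional space $\cZ$ of tables with zero row and column sums.

A \emph{family} is a finite nonempty set $\cC\subset\cZ\setminus\{0\}$, with proportional contrasts identified. It may depend on $a$, $b$, the $n_{ij}$ and $K$, but not on the observations. Its MCT rejects $H_{0AB}$ for large values of
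\[
T_{\cC}=\max_{c\in\cC}\frac{|\ip{c}{\bar Y}|}{\|c\|_{\hat v}},\qquad \hat v_{ij}=S_{ij}^2/n_{ij},
\]
where $\bar Y$ is the table of sample means and the $S_{ij}^2$ are the sample variances. Let $\Pi$ subtract from each entry of a table the mean of its column. The statistic $Q$ of Mondal and Kumar (2026, Section 2.4) is $T_{\cQ}$, with
\[
\cQ=\{\Pi(E_{ij_1}-E_{ij_2}):\ 1\le i\le a,\ 1\le j_1<j_2\le b\}.
\]

\subsection{Efficiency and power}

Define
\[
\delta_{\cC}(\mu,v)=\max_{c\in\cC}\frac{|\ip c\mu|}{\|c\|_v},\qquad
\Delta(\mu,v)=\max_{z\in\cZ\setminus\{0\}}\frac{|\ip z\mu|}{\|z\|_v}.
\]
Then $\Delta^2=\min_{\alpha,\zeta}\sum(\mu_{ij}-\alpha_i-\zeta_j)^2/v_{ij}$ is the noncentrality of the LRT. The \emph{worst-case efficiency} of $\cC$ is
\begin{equation}\label{eff}
e_K(\cC)=\inf\left\{\frac{\delta_{\cC}^2(\mu,v)}{\Delta^2(\mu,v)}:\ 1\le v_{ij}\le K\text{ for all }i,j,\ \ \Delta(\mu,v)>0\right\},
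\end{equation}
and $e_\infty=\inf_K e_K$. Taking the lower limit of the $v_{ij}$ to be 1 only fixes the scale.

The next proposition explains the criterion. Part (i) is an instance of the familiar agreement of Pitman and Bahadur efficiency at small levels (Wieand, 1976). Part (ii) involves no limit.

\begin{proposition}\label{meaning}
\begin{itemize}
\item[(i)] Fix the layout, $\cC$ and the $\sigma_{ij}^2$. Let the total sample size $N$ tend to infinity with $n_{ij}/N\to r_{ij}>0$, and here put $v_{ij}=\sigma_{ij}^2/r_{ij}$. Consider cell means $t\mu/\sqrt N$, where $\delta_{\cC}(\mu,v)>0$. Let $t_{\cC}$ and $t_{LR}$ be the least $t\ge0$ at which the MCT and the LRT, both of asymptotic level $\alpha$, have limiting power $\beta\in(0,1)$. As $\alpha\to0$, the Pitman efficiency $t_{LR}^2/t_{\cC}^2$ tends to $\delta_{\cC}^2/\Delta^2$.
\item[(ii)] For any $n_{ij}\ge2$, let the critical value $q$ be a function of the sample variances and of independent simulation. Then, at the same cell variances,
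\[
P_\mu(T_{\cC}>q)\le P_0(T_{\cC}>q)+\delta_{\cC}(\mu,v)\left\{\sqrt{2\log(2|\cC|)}+2\right\}.
\]
The bound also holds if each contrast has its own critical value of this kind.
\end{itemize}
\end{proposition}

The parametric bootstrap critical values of Mondal and Kumar (2026) are covered by part (ii).

\begin{theorem}\label{thmQ}
For $a\ge3$, $b\ge2$ and $K\ge1$,
\[
\frac{1}{2b(a+K)}\le e_K(\cQ)\le\frac{23}{b(a+K)}.
\]
\end{theorem}

The order of this efficiency is not symmetric in the two factors. It is larger when the factor with more levels is placed in the rows. We adopt that orientation, $b\le a$, in Section \ref{s4}.

\section{Testing under Unrestricted Variances}\label{s3}

Take $k\ge2$ distinct rows $i_1,\ldots,i_k$ and distinct columns $j_1,\ldots,j_k$, and put $j_0=j_k$. The corresponding \emph{cycle contrast of order $k$} is
\[
\xi=\sum_{r=1}^k(E_{i_rj_r}-E_{i_rj_{r-1}}).
\]
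Those of order 2 are the usual tetrad differences. Up to sign, there are $a!\,b!/\{2k(a-k)!(b-k)!\}$ cycle contrasts of order $k$.

\begin{theorem}\label{thmcyc}
Let $a,b\ge2$. If a family $\cC$ contains every cycle contrast, then $e_\infty(\cC)=1/d$. Otherwise $e_\infty(\cC)=0$, and there are configurations with a single non-additive cell along which $\Delta\to\infty$ and $\delta_{\cC}\to0$.
\end{theorem}

No cycle can be omitted, and no finite addition to the cycles raises $e_\infty$. If $a=2$, then $\cQ$ consists of all cycle contrasts and is optimal in this sense. If $a\ge3$, it contains none. By Proposition \ref{meaning}(ii), there are then alternatives with arbitrarily large noncentrality at which the power of $Q$ exceeds its null rejection probability by an arbitrarily small amount.

The positive half of Theorem \ref{thmcyc} rests on the conformal decomposition of Rockafellar (1969). A qualitative analogue is that Markov bases for contingency tables may need long cycles when there are structural zeros (Aoki and Takemura, 2005).

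\section{Testing under a Bounded Variance Ratio}\label{s4}

A $10\times10$ table already has more than $6\times10^{11}$ cycles. We now determine what shorter lists can achieve. Throughout this section, $2\le b\le a$.

\subsection{Tent contrasts}

Let $g\ge1$ be an integer. For distinct rows $i_1,\ldots,i_{2g-1}$ and distinct columns $j_0,\ldots,j_{2g-1}$, define the \emph{tent of height $g$} by
\begin{equation}\label{tent}
\tau=\sum_{r=1}^{2g-1}\min(r,2g-r)\,(E_{i_rj_r}-E_{i_rj_{r-1}}).
\end{equation}
Its row sums vanish, so $\Pi\tau\in\cZ$. The tents of height 1 give exactly $\cQ$. A tall tent has total absolute weight $2g^2$, but its column sums are only $\pm1$ on $2g$ columns and zero elsewhere. Centering it therefore brings in little noise from the other cells. To keep the family small, we use tents and cycles only inside certain subtables.

\begin{Algorithm}\label{alg} Construction of the family $\cC_g$.
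\begin{itemize}
\item[1.] Let $s$ be the least power of 2 with $s\ge g^{12}$.
\item[2.] If $a\le s$, use the partition of the rows into one block. Otherwise identify the rows with distinct elements of a finite field whose order is the least power of 2 not below $a$. Fix an additive subgroup $H$ of order $s$. For each nonzero field element $\omega$, partition the rows by the cosets of $\omega H$.
\item[3.] Form partitions of the columns in the same way. A \emph{subtable} is the product of a row block and a column block, taken from any of these partitions.
\item[4.] Let $\cC_g$ consist of $\cQ$, all cycle contrasts of order less than $2g$ that lie in a subtable, and $\Pi\tau$ for all tents $\tau$ of height $g$ that lie in a subtable.
\end{itemize}
\end{Algorithm}

\begin{theorem}\label{thmup}
For every integer $g\ge1$ and every $K\ge1$,
\[
e_K(\cC_g)\ge\frac{1}{2b\,(a+64K/g^4)},\qquad
|\cC_g|\le49\,a^2b^2\,\{\min(2g^{12},a)\}^{2\min(2g,b)}.
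\]
\end{theorem}

Up to constants, $\cC_g$ has the guarantee that $Q$ would have if the variance ratio were divided by $g^4$. The construction does not use $K$.

\subsection{A lower bound for all families}

The next theorem shows that the fourth power cannot be improved. Its proof hides a thickened cycle of precise cells at a random position in the table.

\begin{theorem}\label{thmlow}
Let $g$ and $m$ be integers with $500\le g\le b$ and $1\le m\le a/g$. Put $L=g$ if $g<b$, and $L=a/m$ if $g=b$. Every family with $|\cC|\le L^{g/5}$ satisfies
\[
e_K(\cC)\le\frac{256\,g^3a}{m\,b\,K}\qquad\text{for all }K\ge1.
\]
In particular, $|\cC|\le g^{g/5}$ implies $e_K(\cC)\le512\,g^4/(bK)$.
\end{theorem}

\subsection{The number of contrasts needed to improve $Q$}

Say that $\cC$ \emph{improves $Q$ by a factor $F$} if $e_K(\cC)\ge F\,e_K(\cQ)$ for at least one finite $K\ge1$. Let $M(F)$ be the least size of such a family. Our main result is the following.

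\begin{theorem}\label{main}
There are absolute constants $A_1,A_2>0$ such that, for all $a\ge3$, $2\le b\le a$ and $F\ge1$,
\[
A_1\Psi(F)\le\log M(F)\le A_2\Psi(F),\qquad
\Psi(F)=\log a+\min(F^{1/4},b)\log\min(F,a).
\]
The upper bound is attained by a family containing $\cQ$.
\end{theorem}

\begin{corollary}\label{cor}
Let $b=a$. Fix $p\ge5$, $0<\eta\le4$ and $0<\varepsilon\le1/130$. The following hold for all sufficiently large $a$, with constants depending only on $p,\eta,\varepsilon$.
\begin{itemize}
\item[(i)] The best factor by which at most $a^p$ contrasts can improve $Q$ is of exact order $(\log a/\log\log a)^4$.
\item[(ii)] For $K=a^{1+\eta}$, the least size of a family with $e_K\ge\varepsilon/a^2$ has logarithm of exact order $a^{\eta/4}\log a$.
\item[(iii)] Let $|\cC|\le a^p$, $K\ge1$, $\Delta_0>0$ and $n_{ij}\ge2$. There is a configuration with variance ratio at most $K$ and noncentrality $\Delta_0^2$ such that, for all critical values as in Proposition \ref{meaning}(ii),
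\[
P_\mu(T_{\cC}>q)\le P_0(T_{\cC}>q)+A\,\frac{\Delta_0(\log a)^{5/2}}{\sqrt{a(a+K)}},
\]
where $A$ depends only on $p$.
\end{itemize}
\end{corollary}

By part (iii), polynomially many contrasts need noncentrality of order at least $a(a+K)/(\log a)^5$ to guarantee nontrivial power at a fixed level. In the limit of Proposition \ref{meaning}(i), order $a(a+K)\log a$ suffices for $Q$, by Theorem \ref{thmQ} and the Bonferroni bound on its critical value. The LRT needs only order $\sqrt d$ in that limit, whatever the value of $K$.

\section{Numerical Example}\label{s5}

\begin{Example}
The student grade data of Mondal and Kumar (2026) have $a=b=4$. The estimates $\hat v_{ij}$ range from $10.8951/69$ to $16/6$. In a table of this size, $Q$ uses 24 contrasts, and there are $36+96+72=204$ cycle contrasts.

Let $v_{ij}=1$ in rows 1 and 2, let $v_{ij}=K$ in rows 3 and 4, and take $\mu=(1,-1,0,0)^T(1,1,-1,-1)$. Then $\Delta^2=8$. Each contrast of $Q$ with nonzero mean has mean $\pm2$ and variance $(5+K)/4$. The efficiency of $Q$ at this alternative is therefore $2/(5+K)$, which equals $1/11$ at $K=17$. A tetrad in the first two rows has efficiency $1/2$ at the same alternative, for every $K$. By Theorem \ref{thmcyc}, the 204 cycles guarantee $1/9$ for all alternatives and variances, and no finite family guarantees more.
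\end{Example}

\section{Conclusion}\label{s6}

In large square layouts, the test $Q$ of Mondal and Kumar has the best worst-case efficiency among polynomial-size families, up to a factor whose exact order is $(\log a/\log\log a)^4$. Theorem \ref{main} gives the cost of any larger improvement, and Theorem \ref{thmcyc} shows that protection against all variance patterns requires every cycle.

These limits are the price of fixing the contrasts in advance. If $v$ is known, any basis of $\cZ$ that is orthonormal for $\|\cdot\|_v$ gives $\delta^2/\Delta^2\ge1/d$ with only $d$ contrasts. Our bounds do not apply to contrasts chosen from the estimated variances. We have not optimized the constants, and Theorems \ref{thmlow} and \ref{main} are informative only about orders of growth. For small tables the useful statements are Theorems \ref{thmQ} and \ref{thmcyc}.

\appendix
\section*{Appendix}
\setcounter{section}{1}

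\subsection{Proof of Proposition \ref{meaning}}

Let $G$ have independent $N(0,v_{ij})$ entries.

(i) By Slutsky's theorem and standard likelihood theory, $T_{\cC}$ and the square root of minus twice the log likelihood ratio converge in law to $\delta_{\cC}(t\mu+G,v)$ and $\Delta(t\mu+G,v)$. Let $f$ be either of these two seminorms, and let $q_\alpha$ be the upper $\alpha$ point of $f(G)$. The variable $f(G)$ lies between the absolute value of a standard normal variable and the square root of a $\chi^2_d$ variable. Hence $q_\alpha\sim\sqrt{2\log(1/\alpha)}$.

Choose $R$ with $P\{f(G)\ge R\}<\min(\beta,1-\beta)$. Since $|f(t\mu+G)-tf(\mu)|\le f(G)$, limiting power $\beta$ requires $|tf(\mu)-q_\alpha|\le R$. Thus $t\sim\sqrt{2\log(1/\alpha)}/f(\mu)$ for both tests.

(ii) Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Theorem 1) states that centered jointly normal variables $U_1,\ldots,U_r$ of unit variance satisfy
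\[
P(U_l\le y_l\text{ for all }l)-P(U_l\le y_l-\delta\text{ for all }l)\le\delta(\sqrt{2\log r}+2)
\]
for all real $y_l$ and $\delta\ge0$. Condition on the sample variances and the simulation. These are independent of $\bar Y=\mu+G$, and their law does not depend on $\mu$. Apply the inequality to the $2|\cC|$ variables $\pm\ip cG/\|c\|_v$, with thresholds $q\|c\|_{\hat v}/\|c\|_v$ and $\delta=\delta_{\cC}(\mu,v)$. The first event is acceptance at mean zero, and the second implies acceptance at mean $\mu$. \qed

\subsection{Conformal decompositions}

A table $u$ \emph{conforms} to $z$ if $u_{ij}z_{ij}>0$ whenever $u_{ij}\ne0$. If $z=\sum_{l=1}^n\lambda_lu_l$, with $\lambda_l\ge0$ and each $u_l$ conforming to $z$, then all cross terms in $\|z\|_v^2$ are nonnegative. Therefore
\begin{equation}\label{cs}
\sum_{l=1}^n\lambda_l\|u_l\|_v\le\sqrt n\,\|z\|_v .
\end{equation}

The \emph{digraph} of $z$ has the rows and columns as vertices. It has an arc $i\to j$ if $z_{ij}>0$ and an arc $j\to i$ if $z_{ij}<0$. Its directed cycles correspond to the cycle contrasts conforming to $z$. To \emph{remove} such a cycle is to subtract the largest multiple of its contrast that leaves a table conforming to $z$. This makes at least one more entry zero.

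If $z\in\cZ$ is nonzero, every vertex with an incoming arc has an outgoing arc, so a directed cycle exists. Repeated removal shows that every $z\in\cZ$ is a nonnegative combination of conforming cycle contrasts.

For a table $u$ with zero row sums, let $\partial u$ be its vector of column sums.

\begin{lemma}\label{dec}
Suppose that every $z\in\cZ$ is a nonnegative combination $\sum_l\lambda_lu_l$ of conforming tables with zero row sums, such that $\Pi u_l\in\cC$ and
\[
\sum_l\lambda_l\|\partial u_l\|\le\theta\sqrt{ab}\,\|z\|.
\]
Then $e_K(\cC)\ge1/\{2b(a+\theta^2K)\}$ for all $K\ge1$.
\end{lemma}

\begin{proof}
The pairs $(u_l,\|\partial u_l\|)$ lie in a space of dimension $a(b-1)+1\le ab$. By Carath\'eodory's theorem for cones, we can reduce the combination to at most $ab$ terms without changing $z$ or $\sum\lambda_l\|\partial u_l\|$.

Let $1\le v_{ij}\le K$. The entries of $u-\Pi u$ are $(\partial u)_j/a$, so $\|\Pi u\|_v\le\|u\|_v+\sqrt{K/a}\,\|\partial u\|$. Use $z=\sum\lambda_l\Pi u_l$, then \eqref{cs} and $\|z\|\le\|z\|_v$, to obtain
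\[
|\ip z\mu|\le\delta_{\cC}\sum_l\lambda_l\|\Pi u_l\|_v\le\delta_{\cC}\left(\sqrt{ab}+\theta\sqrt{bK}\right)\|z\|_v.
\]
Maximizing over $z$ gives $\Delta^2\le2b(a+\theta^2K)\delta_{\cC}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thmQ}}

Match the positive and negative mass in each row of $z\in\cZ$. This writes $z$ as a nonnegative combination of conforming tables $E_{ij}-E_{ij'}$, with total weight $\|z\|_1/2$. For this decomposition,
\begin{equation}\label{pairs}
\sum_l\lambda_l\|\partial u_l\|=\|z\|_1/\sqrt2 .
\end{equation}
Since $\|z\|_1\le\sqrt{ab}\,\|z\|$, Lemma \ref{dec} applies with $\theta=1$ and gives the lower bound.

For the upper bound, let $\mu_{ij}=x_iy_j$. Here $x$ has $\lfloor a/3\rfloor$ entries of each of the values $1$ and $-1$, the vector $y$ has $\lfloor b/2\rfloor$ of each, and all other entries are zero. Put $v_{ij}=1$ if $x_i\ne0$, and $v_{ij}=K$ otherwise. As $\mu\in\cZ$, taking $z=\mu$ gives
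\[
\Delta^2\ge\|\mu\|^2=4\lfloor a/3\rfloor\lfloor b/2\rfloor\ge4ab/15.
\]
Every $c=\Pi(E_{ij_1}-E_{ij_2})$ has $|\ip c\mu|\le2$. At least $a/3$ rows have variance $K$, so
\[
\|c\|_v^2=\sum_{j\in\{j_1,j_2\}}\Big\{\Big(1-\frac2a\Big)v_{ij}+\frac1{a^2}\sum_{i'}v_{i'j}\Big\}\ge\frac23\Big(1+\frac Ka\Big).
\]
Thus $\delta_{\cQ}^2\le6a/(a+K)$, and the bound follows. \qed

\subsection{Proof of Theorem \ref{thmcyc}}

Suppose that $\cC$ contains all cycle contrasts. By Carath\'eodory's theorem, each $z\in\cZ$ is a nonnegative combination of at most $d$ conforming ones. By \eqref{cs}, $|\ip z\mu|\le\delta_{\cC}\sqrt d\,\|z\|_v$ for every $v$. Hence $e_\infty\ge1/d$.

For the reverse inequality, number the cells $l=1,\ldots,ab$. Call the last nonzero cell of a table its leading cell. By Gaussian elimination, the leading cells of the nonzero members of $\cZ$ form a set $P$ of size $d$. For $l\in P$, choose $z^{(l)}\in\cZ$ with leading cell $l$ and entry 1 there. Put $v_l=R^{2l}$ and $\mu_l=R^l\,1\{l\in P\}$, and let $R\to\infty$.

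For each fixed nonzero $c\in\cZ$, the leading cell dominates, so $|\ip c\mu|/\|c\|_v\to1$. As $\cC$ is finite, $\delta_{\cC}\to1$. On the other hand, $z=\sum_{l\in P}R^{-l}z^{(l)}$ satisfies $R^lz_l\to1\{l\in P\}$ for every cell $l$. Hence $\ip z\mu\to d$ and $\|z\|_v^2\to d$. This gives $\liminf\Delta^2\ge d$ and $e_\infty\le1/d$.

Finally, suppose that a cycle contrast $\xi$ is missing from $\cC$. The only members of $\cZ$ supported on its cells are its multiples. So every $c\in\cC$ has a nonzero entry outside them. Put $v=1$ on the cycle and $v=K$ elsewhere, and let $\mu=K^{1/4}E_{ij}$ for one cell of the cycle. As $K\to\infty$, we have $\Delta\ge K^{1/4}/\|\xi\|\to\infty$ and $\delta_{\cC}=O(K^{-1/4})$. \qed

\subsection{Proof of Theorem \ref{thmup}}

We first show that a contrast with no short directed cycle cannot be spread evenly over the table. Huang \emph{et al.} (2013) proved that an Eulerian digraph with $n$ vertices and $m$ arcs has a cycle of length at most $6n^2/m$. We need a weighted bipartite version, which we prove by the Fej\'er kernel method for power sums (see Montgomery, 1994).

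\begin{lemma}\label{girth}
Let $z$ be an $a'\times b'$ table with zero row and column sums, and let $k\ge2$. If its digraph has no directed cycle of order less than $k$, then
\[
\|z\|_1^2\le\frac{4a'b'}{k+1}\,\|z\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that there are no zero rows or columns and that $\|z\|_1=2$. Let $z^+$ and $z^-$ be the positive and negative parts of $z$. They are probability tables with the same row margins $\pi_i>0$ and the same column margins $\kappa_j>0$. Let $B=z^+(z^-)^T$, with spectral radius $\rho$.

We claim that $\rho\ge1/(a'b')$. For $\rho'>\rho$, the positive vector $x=\sum_{l\ge0}(B/\rho')^l\mathbf 1$ satisfies $Bx\le\rho'x$. Put $y=(z^-)^Tx$. Jensen's inequality gives
\begin{align*}
\sum_j\kappa_j\log y_j&\ge\sum_j\kappa_j\log\kappa_j+\sum_i\pi_i\log x_i,\\
\sum_i\pi_i\log(z^+y)_i&\ge\sum_i\pi_i\log\pi_i+\sum_j\kappa_j\log y_j .
\end{align*}
Add these inequalities, use $z^+y\le\rho'x$, and bound the two entropies by $\log b'$ and $\log a'$. This gives $\log\rho'\ge-\log(a'b')$ and proves the claim.

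Write the eigenvalues of $B$ as $\rho w_1,\ldots,\rho w_{a'}$. Here $|w_i|\le1$, and we may take $w_1=1$ by the Perron--Frobenius theorem. A closed walk of length $2l$ contains a directed cycle of order at most $l$. Hence $\operatorname{tr}B^l=0$ for $1\le l<k$. For $f(w)=\sum_{l=1}^{k-1}(1-l/k)w^l$, it follows that $\sum_if(w_i)=0$.

On the unit circle, $1+2\operatorname{Re}f$ is the nonnegative Fej\'er kernel. It is harmonic in the disc and equals 1 at the origin. Harnack's inequality therefore gives
\[
\operatorname{Re}f(w)\ge-\frac{|w|}{1+|w|}\ge-|w|\qquad(|w|\le1).
\]
Since $f(1)=(k-1)/2$, we obtain $\sum_i|w_i|\ge(k+1)/2$. The sum of the moduli of the eigenvalues of a matrix is at most the sum of its singular values. Consequently
\[
\frac{k+1}{2a'b'}\le\rho\sum_i|w_i|\le\|z^+\|\,\|z^-\|\le\frac{\|z\|^2}2 ,
\]
which is the assertion.
\end{proof}

Now fix $z\in\cZ$. We verify the condition of Lemma \ref{dec} with $\theta=8/g^2$.

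\medskip\noindent\emph{Step 1: choice of partitions.} The partitions in Algorithm \ref{alg} are a standard device from universal hashing (Carter and Wegman, 1979). Choose a row partition uniformly from the list. Any two distinct rows fall in the same block with the same probability $\pi$, because their difference divided by $\omega$ is uniform on the nonzero field elements. Thus, if $\sum_ix_i=0$,
\[
E\sum_I\Big(\sum_{i\in I}x_i\Big)^2=(1-\pi)\|x\|^2,\qquad
E\sum_I\Big|\sum_{i\in I}x_i\Big|\le\sqrt{2a/s}\,\|x\|,
\]
where $I$ runs over the blocks. The second bound uses that there are at most $2a/s$ blocks when $a>s$. Its left side vanishes when $a\le s$. The same holds for the columns.

For a pair of partitions, let $D$ be the sum, over its subtables $I\times J$, of
\[
D_{IJ}=\sum_{j\in J}\Big|\sum_{i\in I}z_{ij}\Big|+\sum_{i\in I}\Big|\sum_{j\in J}z_{ij}\Big|.
\]
Applying the bound to each column and row of $z$ gives $ED\le2\sqrt{2ab/s}\,\|z\|$. Fix a pair of partitions with
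\begin{equation}\label{imb}
D\le3g^{-6}\sqrt{ab}\,\|z\|.
\end{equation}

\noindent\emph{Step 2: removal of cycles.} In each subtable of this pair, remove directed cycles of order less than $2g$ until none remains. Then remove the other directed cycles. This gives
\[
z=z^{S}+z^{L}+z^{0},
\]
where $z^S$ collects the short cycles, $z^L$ collects the long cycles, and $z^0$ is the remainder. All three belong to $\cZ$ and conform to $z$, so each has norm at most $\|z\|$. The cycles in $z^S$ belong to $\cC_g$ and have zero column sums. They contribute nothing to the sum in Lemma \ref{dec}.

\medskip\noindent\emph{Step 3: the long cycles.} Along a cycle contrast $\xi$ of order $k\ge2g$ there are $k$ tents \eqref{tent}, one for each starting position. They conform to $\xi$ and add up to $g^2\xi$. Each has $\|\partial\tau\|=\sqrt{2g}$. Thus $\xi$ contributes $k\sqrt{2g}/g^2=\|\xi\|_1/\sqrt{2g^3}$.

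Within each subtable, $z^L$ has zero margins and no directed cycle of order less than $2g$. Apply Lemma \ref{girth} to each subtable and then the Cauchy--Schwarz inequality. This gives $\|z^L\|_1\le\sqrt{2ab/g}\,\|z\|$. The total contribution of $z^L$ is therefore at most $g^{-2}\sqrt{ab}\,\|z\|$.

\medskip\noindent\emph{Step 4: the remainder.} Here we order the vertices and separate short arcs from long ones, as do Huang \emph{et al.} (2013). Put $h=\min(s,b)$. In a subtable $I\times J$, the digraph of $z^0$ is acyclic, so its vertices can be ordered with every arc pointing forward. Let $\psi_j$ be the rank of column $j$ among the columns. Let $\phi_i$ be $1/2$ plus the number of columns preceding row $i$. All these numbers lie in $[0,2h]$. The tables $z^0$ and $z$ have the same margins in $I\times J$, and so
\[
\sum_{I\times J}|z^0_{ij}|\,|\psi_j-\phi_i|=\sum_{I\times J}z^0_{ij}(\psi_j-\phi_i)\le2hD_{IJ}.
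\]

Put $t=h/g^4$. The cells with $|\psi_j-\phi_i|\ge t$ contribute at most $2g^4D$ to $\|z^0\|_1$. The distances $|\psi_j-\phi_i|$ lie in $\{1/2,3/2,\ldots\}$, and each occurs at most twice in a row of a subtable. Such a row therefore has at most $4t$ cells at distance less than $t$. There are at most $2b/h$ column blocks, so there are at most $8ab/g^4$ such cells in all. By the Cauchy--Schwarz inequality and \eqref{imb},
\[
\|z^0\|_1\le(\sqrt8+6)\,g^{-2}\sqrt{ab}\,\|z\|\le9g^{-2}\sqrt{ab}\,\|z\|.
\]
Decompose $z^0$ into the pairs underlying $\cQ$, as in \eqref{pairs}. Since $1+9/\sqrt2<8$, Lemma \ref{dec} gives the stated efficiency.

\medskip\noindent\emph{Step 5: the size of the family.} There are at most $4a^2$ row blocks and $4b^2$ column blocks. Each has at most $h_0=\min(2g^{12},a)$ elements, and $h_0\ge2$. Put $k_0=\min(2g,b)$. A subtable contains at most $\sum_{k\le k_0}h_0^{2k}\le2h_0^{2k_0}$ of the cycles used. It contains tents only if $2g\le b$, and then at most $h_0^{2k_0}$ of them. Adding $|\cQ|\le ab^2$ gives the stated count. \qed

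\subsection{Proof of Theorem \ref{thmlow}}

Put $w=\lfloor b/g\rfloor$. Give each residue modulo $g$ as a label to exactly $m$ rows and exactly $w$ columns, and leave the rest unlabelled. Choose the row and column labellings independently and uniformly at random. Denote the labels by $x_i$ and $y_j$, and define
\[
\mu_{ij}=\begin{cases}1&\text{if }y_j=x_i+1,\\-1&\text{if }y_j=x_i,\\0&\text{otherwise, including unlabelled rows and columns.}\end{cases}
\]
Call a cell \emph{precise} if $\mu_{ij}\ne0$. Put $v_{ij}=1$ on precise cells and $v_{ij}=K$ elsewhere. Since $\mu\in\cZ$,
\begin{equation}\label{Dl}
\Delta^2\ge\|\mu\|^2=2gmw\ge mb .
\end{equation}

Fix $c\in\cZ$, and let $X$ be the sum of $c_{ij}^2$ over the cells that are not precise. Put $t=g-1$. We prove that
\begin{equation}\label{key}
P\left\{\ip c\mu^2>256\,g^3aX\right\}\le6L^{-t/4}.
\end{equation}
This suffices. Indeed, $6L^{g/5-t/4}<1$, so some labelling satisfies $\ip c\mu^2\le256g^3aX$ for all $c\in\cC$ at once. As $\|c\|_v^2\ge KX$, that labelling has $\delta_{\cC}^2\le256g^3a/K$, and \eqref{Dl} gives the bound. The last sentence of the theorem follows by taking $m=\lfloor a/g\rfloor$, since $L\ge g$.

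Order the rows so that $W_i=\sum_jc_{ij}^2$ is nonincreasing, and let $I$ be the first $t$ rows. If $g<b$, let $J$ be a set of $t$ columns with the largest sums of squares. If $g=b$, let $J$ be the set of all columns. Write $c=c'+c''$, where $c'$ is the restriction of $c$ to $I\times J$. These choices do not depend on the labels.

\medskip\noindent\emph{Step 1: $X$ controls $c''$.} Condition on the column labels. Call row $i$ \emph{heavy} if more than $2W_i/3$ of its sum of squares lies on precise cells. Each cell is precise for at most two values of its row label. Hence at most two labels make a given row heavy.

Regard the row labelling as a random bijection from the rows to $a$ positions, with $m$ positions for each label. Any $r$ specified rows are all heavy with probability at most
\[
\frac{(2m)^r}{a(a-1)\cdots(a-r+1)}\le\Big(\frac{2em}{a}\Big)^r\le\Big(\frac{2e}L\Big)^r .
\]
Since $L\ge500>(8e)^2$, the probability that more than half of the first $k$ rows are heavy for some $k\ge t$ is at most
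\[
\sum_{k\ge t}2^k(2e/L)^{k/2}\le\sum_{k\ge t}L^{-k/4}\le2L^{-t/4}.
\]
Outside this event, the number $N_k$ of rows that are not heavy among the first $k$ is at least $(k-t)_+/2$ for every $k$. With $W_{a+1}=0$, summation by parts gives
\[
3X\ge\sum_{i\text{ not heavy}}W_i=\sum_{k=1}^a(W_k-W_{k+1})N_k\ge\frac12\sum_{i>t}W_i .
\]
If $g<b$, the same argument applies to the columns, because $w/b\le1/L$. If $g=b$, there are no columns outside $J$. In both cases
\begin{equation}\label{tail}
\|c''\|^2\le12X
\end{equation}
except with probability at most $4L^{-t/4}$.

\medskip\noindent\emph{Step 2: the mean of $c''$.} Condition again on the column labels. The row labelling can be generated in two stages. First choose at random $m$ disjoint ordered groups of $g$ rows. Then label the $r$th row of the $l$th group by $r+\vartheta_l$, where the $\vartheta_l$ are independent uniform residues.

Given the groups, their contributions to $\ip{c''}\mu$ are independent and have mean zero. A group contains $2gw\le2b$ precise cells. Its contribution is therefore at most $\sqrt{2b}$ times the norm of $c''$ on that group, in absolute value. By Hoeffding's inequality,
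\begin{equation}\label{hoef}
|\ip{c''}\mu|\le\sqrt{2g^3a}\,\|c''\|
\end{equation}
except with probability at most $2\exp\{-g^3a/(2b)\}$. In both cases of the theorem $L\le ga/b$, so this probability is at most $2\exp(-g^2L/2)\le2L^{-t/4}$.

\medskip\noindent\emph{Step 3: the mean of $c'$.} This step holds for every labelling. As $|I|<g$, some label appears on no row of $I$. Adding a constant to all labels does not change $\mu$, so we may assume that this label is $g-1$. Represent the labels by $0,\ldots,g-1$.

Put $\phi_i=2x_i+1$ for labelled rows in $I$, and $\psi_j=2y_j$ for labelled columns in $J$. Set all other $\phi_i$ and $\psi_j$ to zero. The additive table $\nu_{ij}=\psi_j-\phi_i$ agrees with $\mu$ on the precise cells of $I\times J$. Its entries are at most $2g$ in absolute value, and at most $|I|b+|J|a\le2ga$ of them are nonzero. Hence $\|\nu\|^2\le8g^3a$.

Since $c$ is an interaction contrast, $\ip c\nu=0$. Thus $\ip{c'}\mu$ is minus the sum of $c_{ij}\nu_{ij}$ over the cells that are not precise or lie outside $I\times J$. It follows that
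\begin{equation}\label{head}
|\ip{c'}\mu|\le\sqrt{8g^3a}\,\sqrt{X+\|c''\|^2}.
\end{equation}
When \eqref{tail} and \eqref{hoef} hold, \eqref{head} gives
\[
|\ip c\mu|\le(\sqrt{24}+\sqrt{104})\sqrt{g^3aX}\le16\sqrt{g^3aX}.
\]
This proves \eqref{key}. \qed

\subsection{Proof of Theorem \ref{main}}

\emph{Upper bound.} At $K=ag^4$, Theorems \ref{thmQ} and \ref{thmup} give $e_K(\cC_g)\ge1/(130ab)$ and $e_K(\cQ)\le23/(abg^4)$. So $\cC_g$ improves $Q$ by the factor $g^4/2990$. Take $g=\lceil(2990F)^{1/4}\rceil$. The count in Theorem \ref{thmup} gives
\[
\log|\cC_g|=O\big(\log a+\min(F^{1/4},b)\{1+\log\min(F,a)\}\big).
\]
This is $O(\Psi(F))$, as is seen by treating $F\le2$ and $F>2$ separately.

\medskip\noindent\emph{Lower bound.} Suppose that $\cC$, of size $M$, improves $Q$ by $F$ at the ratio $K$. By Theorem \ref{thmQ}, $e_K(\cC)\ge F/\{2b(a+K)\}$. In particular $\cC$ spans $\cZ$, so $M\ge d\ge a-1$ and $\log M\ge\frac12\log a$. It remains to account for the second term of $\Psi(F)$.

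First let $K\le a$. Then $e_1(\cC)\ge e_K(\cC)\ge F/(4ab)\ge F/(16d)$. Take $v\equiv1$, and let $\mu$ be standard normal in $\cZ$. Then $E\Delta^2=d$ and $E\exp(\delta_{\cC}^2/4)\le\sqrt2M$. By Jensen's inequality,
\[
d\,e_1(\cC)\le E\delta_{\cC}^2\le4\log(\sqrt2M)\le6\log M.
\]
Hence $\log M\ge F/96$. This suffices, since $F^{1/4}\log F\le2F$.

Now let $K>a$, so that
\begin{equation}\label{ass}
e_K(\cC)\ge F/(4bK).
\end{equation}
Put $F_0=F/4096$ and $g=\min(\lfloor F_0^{1/4}\rfloor,b)$. There are three cases.

If $g<500$, then $\min(F^{1/4},b)$ is bounded by an absolute constant. So $\Psi(F)=O(\log a)$, and we are done.

If $500\le g<b$, then $512g^4\le F/8$. Theorem \ref{thmlow} and \eqref{ass} force $M>g^{g/5}$. Moreover $F^{1/4}\le16g\le g^2$, and therefore $\log M\ge F^{1/4}\log F/640$.

If $500\le g=b$, then $F_0\ge b^4$. Take $m=\lceil ab^3/(2F_0)\rceil$, which satisfies $1\le m\le a/b$. The bound in Theorem \ref{thmlow} is at most $512F_0/(bK)=F/(8bK)$. By \eqref{ass}, we must have $M>(a/m)^{b/5}$. Since $m\le\max(1,ab^3/F_0)$ and $F_0\ge F^{1/2}$,
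\[
a/m\ge\min(a,F_0/b^3)\ge\min(a,F_0^{1/4})\ge\{\min(F,a)\}^{1/8}.
\]
Thus $\log M\ge(b/40)\log\min(F,a)$. \qed

\subsection{Proof of Corollary \ref{cor}}

(i) If at most $a^p$ contrasts improve $Q$ by $F\ge1$, then $\Psi(F)\le p\log a/A_1$. For large $a$ this forces $F<a$. Hence $F^{1/4}\log F=O(\log a)$, which gives $F=O\{(\log a/\log\log a)^4\}$. Conversely, take $g=\lfloor\log a/(100\log\log a)\rfloor$. For large $a$, we have $|\cC_g|\le49a^4(2g^{12})^{4g}\le a^5$, and $\cC_g$ improves $Q$ by $g^4/2990$.

(ii) By Theorem \ref{thmQ}, such a family improves $Q$ by $F=\varepsilon a^\eta/23$, and $\Psi(F)$ is of order $a^{\eta/4}\log a$. Conversely, for $g=\lceil a^{\eta/4}\rceil$, Theorem \ref{thmup} gives $e_K(\cC_g)\ge1/(130a^2)$ and $\log|\cC_g|=O(g\log a)$.

(iii) By part (i) and Theorem \ref{thmQ}, $e_K(\cC)=O[(\log a)^4/\{a(a+K)\}]$ uniformly in $K$. Choose $(\mu,v)$ in \eqref{eff} with $\delta_{\cC}^2/\Delta^2$ at most twice this bound. Rescale $\mu$ so that $\Delta=\Delta_0$, set $\sigma_{ij}^2=n_{ij}v_{ij}$, and apply Proposition \ref{meaning}(ii). \qed

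\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aoki, S. and Takemura, A. (2005). Markov chain Monte Carlo exact tests for incomplete two-way contingency tables. \emph{J. Stat. Comput. Simul.} 75, 787--812.
\item B\'ar\'any, I. and F\"uredi, Z. (1988). Approximation of the sphere by polytopes having few vertices. \emph{Proc. Amer. Math. Soc.} 102, 651--659.
\item Bradu, D. and Gabriel, K. R. (1974). Simultaneous statistical inference on interactions in two-way analysis of variance. \emph{J. Amer. Statist. Assoc.} 69, 428--436.
\item Carl, B. and Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.} 94, 479--504.
\item Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. \emph{J. Comput. System Sci.} 18, 143--154.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
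\item Gabriel, K. R., Putter, J. and Wax, Y. (1973). Simultaneous confidence intervals for product-type interaction contrasts. \emph{J. Roy. Statist. Soc. B} 35, 234--244.
\item Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.
\item Hasler, M. and Hothorn, L. A. (2008). Multiple contrast tests in the presence of heteroscedasticity. \emph{Biom. J.} 50, 793--800.
\item Huang, H., Ma, J., Shapira, A., Sudakov, B. and Yuster, R. (2013). Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. \emph{Combin. Probab. Comput.} 22, 859--873.
\item Konietschke, F., B\"osiger, S., Brunner, E. and Hothorn, L. A. (2013). Are multiple contrast tests superior to the ANOVA? \emph{Int. J. Biostat.} 9, 63--73.
\item Mondal, A. and Kumar, S. (2026). Efficient tests for testing in two-way ANOVA under heteroscedasticity. arXiv:2602.23815.
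\item Montgomery, H. L. (1994). \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society.
\item Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, 104--127. University of North Carolina Press.
\item Scheff\'e, H. (1953). A method for judging all contrasts in the analysis of variance. \emph{Biometrika} 40, 87--104.
\item Wieand, H. S. (1976). A condition under which the Pitman and Bahadur approaches to efficiency coincide. \emph{Ann. Statist.} 4, 1003--1011.
\item Xu, L.-W., Yang, F.-Q., Abula, A. and Qin, S. (2013). A parametric bootstrap approach for two-way ANOVA in presence of possible interactions with unequal variances. \emph{J. Multivariate Anal.} 115, 172--180.
\end{list}

\end{document}
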